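# ON THE CONTINUOUS GRADIENT METHOD WITH ARBITRARILY VARYING STEPSIZE FOR QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Abstract*

We ask how large the stepsize of the continuous gradient projection method may be when it is an arbitrary measurable function of time. For a $\mu$-strongly monotone and $L$-Lipschitz operator, the known bounds are of order $\mu/L^2$. We prove exponential convergence for all stepsizes with values in $[\lambda_0,1/(16L)]$, $\lambda_0>0$, provided that the variation rate of the feasible set is at most a small absolute multiple of $\mu\lambda_0$. If the operator is the sum of a gradient and a skew-symmetric linear operator $S$, and the set varies slowly enough, the upper bound can be raised to $1/\|S\|$. This bound is exact: above it, switching between two stepsizes can produce a periodic trajectory, even on a fixed half-plane.

*Key words: continuous method, variable stepsize, quasi-variational inequalities, Zames–Falb multipliers*

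## 1. INTRODUCTION

In a continuous method the parameters of an iterative process become functions of time. Jaćimović and Mijajlović [8] proposed such a method for quasi-variational inequalities. Their convergence theorem only requires the stepsize to stay in an interval, so the stepsize need not be monotone or even continuous. We study how far this interval can be extended.

Let $H$ be a real Hilbert space, and let $\pi_C$ be the projection onto a closed convex set $C$. Throughout, $F:H\to H$ is *strongly monotone* and *Lipschitz continuous* with constants $0<\mu\le L$:

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|. \tag{1.1}$$

The multifunction $C(x)$ has nonempty closed convex values and *variation rate* $\alpha$:

$$\|\pi_{C(x)}(z)-\pi_{C(y)}(z)\|\le\alpha\|x-y\|,\quad\forall\,x,y,z\in H. \tag{1.2}$$

We consider the quasi-variational inequality

$$\text{find } x_*\in C(x_*)\text{ with }\langle F(x_*),y-x_*\rangle\ge0,\quad\forall\,y\in C(x_*), \tag{1.3}$$

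and the method of [8],

$$x'(t)+x(t)=\pi_{C(x(t))}[x(t)-\lambda(t)F(x(t))],\qquad x(0)=x_0. \tag{1.4}$$

The stepsize $\lambda(t)$ is bounded and measurable. The right side is Lipschitz continuous in $x$, so (1.4) has a unique locally absolutely continuous solution on $[0,\infty)$.

Theorem 3 of [8] needs $\lambda(t)<2\mu/L^2$. For a fixed set, the distance estimate of Boţ and Csetnek [3] needs a stepsize below $4\mu/L^2$. Larger *constant* stepsizes can be treated on a fixed set by the gap function of Fukushima [6], see [7, 10], but this Lyapunov function depends on the stepsize. Banert and Boţ [1] allow measurable stepsizes in compact subintervals of $(0,1/L)$, but for a different equation, which contains a second evaluation of $F$.

In Section 4 of [8], convergence of (1.4) is asserted for slowly translated sets and stepsizes up to $2/(L+\mu)$. That argument rests on the inequality

$$\|F(x)-F(y)\|^2\le(L+\mu)\langle F(x)-F(y),x-y\rangle-L\mu\|x-y\|^2. \tag{1.5}$$

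This inequality holds for gradients, but it does not follow from (1.1). It fails for $F=\mu I+S$ with $S\ne0$ skew-symmetric.

So, for the method (1.4) itself, is the true bound on a freely varying stepsize of order $\mu/L^2$, of order $1/L$, or infinite? We show that it is of order $1/L$. In Section 2 we prove convergence for $\lambda_0\le\lambda(t)\le1/(16L)$ when $\alpha/(\mu\lambda_0)$ is below an absolute constant. In Section 3 we weaken this smallness condition for translated sets. In Section 4 we find the exact bound for sums of a gradient and a skew-symmetric linear operator, on fixed or sufficiently slowly varying sets. The example given there shows that the assertion of [8, Section 4] is false as stated, while Section 3 shows that it becomes true when its absolute constants are changed.

We use the multiplier method of Zames and Falb [13], see [11] for vector nonlinearities. Our multipliers come from interpolation formulas for the derivative of a band-limited function, such as the Riesz–Boas formula [2, Chapter 11]. The treatment of nonlinear operators uses the averaging argument behind the transportation formula of [4]. The passage from integral to exponential estimates follows Datko [5].

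## 2. CONTINUOUS GRADIENT METHOD

We begin with two known results.

**Theorem 1** (Nesterov and Scrimali [9]). *If $\alpha<\mu/L$, then problem (1.3) has a unique solution.*

We recall why this holds in any Hilbert space. Let $x_i$ solve the variational inequality on the fixed set $C(w_i)$, $i=1,2$. For $\lambda>0$ put $v=\pi_{C(w_2)}[x_1-\lambda F(x_1)]$. Then $\|v-x_1\|\le\alpha\|w_1-w_2\|$ and

$$\langle F(x_1)-F(x_2),v-x_2\rangle\le\lambda^{-1}\langle x_1-v,v-x_2\rangle .$$

Letting $\lambda\to\infty$, we get $\mu\|x_1-x_2\|\le\alpha L\|w_1-w_2\|$, and the contraction principle applies. The sharpness of the condition is discussed in [12].

**Theorem 2** ([8]). *Let $\alpha<\mu^2/(L(L+\sqrt{L^2-\mu^2}))$. The method (1.4) converges exponentially if $\lambda(t)$ stays in a compact subinterval of $(\lambda_-,\lambda_+)$, where*

$$\lambda_\pm=L^{-2}\Big(\mu\pm\sqrt{\mu^2-L^2(2\alpha-\alpha^2)}\Big).$$

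Here $\lambda_-$ is of order $\alpha/\mu$ and $\lambda_+$ is of order $\mu/L^2$. The next theorem keeps the order of the lower end and raises the order of the upper end by the factor $L/\mu$. We write

$$\tau(t)=\int_0^t\lambda(\xi)\,d\xi .$$

**Theorem 3.** *There are absolute constants $\theta,\gamma,K>0$ with the following property. Suppose that (1.1) and (1.2) hold, and that $\lambda(t)$ is a measurable function with*

$$0<\lambda_0\le\lambda(t)\le\frac1{16L},\qquad \alpha\le\theta\mu\lambda_0 .$$

*Then problem (1.3) has a unique solution $x_*$, and every trajectory of (1.4) satisfies*

$$\|x(t)-x_*\|^2\le\frac{K}{\mu\lambda_0}\,\|x_0-x_*\|^2\exp\{-\gamma\mu\tau(t)\}. \tag{2.1}$$

*If $C(x)\equiv C$ and $x_0\in C$, then for every measurable $\lambda(t)\in[0,1/(16L)]$,*

$$\|x(t)-x_*\|^2\le K\big(\|x_0-x_*\|^2+L^{-1}\langle F(x_*),x_0-x_*\rangle\big)\exp\{-\gamma\mu\tau(t)\}. \tag{2.2}$$

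The example $C=H$, $F(x)=\mu x$ shows that the exponent is optimal up to the value of $\gamma$.

The idea of the proof is to test the projection inequality at past and future points of the trajectory, in the time variable $\tau$. We need some notation for this. For functions from $\mathbb R$ to $H$, let $(\cdot,\cdot)$ and $\|\cdot\|_2$ be the inner product and norm of $L^2$. Let $\mathcal W=W^{1,2}(\mathbb R;H)$. A dot denotes the derivative in $\tau$. We put $\hat x(\omega)=\int e^{-i\omega\tau}x(\tau)\,d\tau$, and we write $x^{\mathrm h}$ for the part of $x$ with frequencies $|\omega|>1$. The unit mass at $h$ is denoted by $\delta_h$.

Let $G$ satisfy (1.1) with $G(0)=0$, and let $\eta>0$. We say that $G$ has *property* $(M_\eta)$ if there are a nonnegative measure $k$ on $\mathbb R$ of mass $\sigma$ and a number $s\in[\sigma+\eta,1-\eta]$ such that the operator $Mx=\dot x+sx-k*x$ satisfies

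$$(\dot x+G(x),Mx)\ge\eta\big(\mu\|x\|_2^2+\|\dot x^{\mathrm h}\|_2^2\big),\quad\forall\,x\in\mathcal W. \tag{2.3}$$

This property involves neither the constraints nor the stepsize. The first lemma shows that it implies convergence for stepsizes up to $1$. We state it in a form that will also serve in Section 3.

**Lemma 1.** *Let $C_*$ be a closed convex set such that $0\in C_*$ and $\phi(v):=\langle F(0),v\rangle\ge0$ on $C_*$. Let $G=F-F(0)$ have property $(M_\eta)$. There are constants $\theta\in(0,1]$ and $\gamma,K>0$, depending only on $\eta$ and $L$, for which the following holds.*

*Let $c:H\to H$ be $l$-Lipschitz with $c(0)=0$, let $0<\lambda_0\le\lambda(t)\le1$, and let*

$$x'+x=c(x)+\pi_{C_*}[x-c(x)-\lambda F(x)]+\Delta(t),\qquad\|\Delta(t)\|\le\alpha\|x(t)\|, \tag{2.4}$$

*where*

$$\alpha\le\theta\mu\lambda_0,\qquad l\le\theta\mu,\qquad l^2\le\theta^2\mu\lambda_0. \tag{2.5}$$

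*Then, for every $p_0\in C_*$,*

$$\|x(t)\|^2\le K\Big(\|x_0\|^2+\phi(p_0)+(\mu^{-1}+\lambda_0^{-1})\|x_0-c(x_0)-p_0\|^2\Big)e^{-\gamma\mu\tau(t)}. \tag{2.6}$$

*Proof.* Below, $K$ denotes various constants that depend only on $\eta$ and $L$. Let $y(t)\in C_*$ be the projection in (2.4). Define

$$p'+p=y,\quad p(0)=p_0,\qquad q=x-p,\qquad w=q-c(x).$$

The point $p(t)$ is an average of points of $C_*$, so $p(t)\in C_*$. Put

$$E=\|x\|^2+\phi(p)+(\mu^{-1}+\lambda_0^{-1})\|w\|^2 .$$

We will first prove that

$$\sup_{t\ge0}\|x(t)\|^2+\mu\int_0^\infty E\,d\tau\le KE(0). \tag{2.7}$$

*Step 1. Extension to the whole line.* Fix $T>0$. For $t>T$ we change the equation by setting

$$c=0,\qquad\Delta=0,\qquad\lambda(t)=\max\{e^{T-t},\underline\lambda\},\qquad\underline\lambda=\min\{1,\mu/L^2\}.$$

The map $x\mapsto\pi_{C_*}[x-\underline\lambda F(x)]$ is a contraction with fixed point $0$. Hence $y$, the continued functions $x,p,q$, and the derivatives of $x,p,q$ decay exponentially. We pass to the time $\tau$, and for $\tau<0$ we put

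$$x=e^\tau x_0,\qquad p=e^\tau p_0,\qquad q=e^\tau q(0).$$

Now $x,p,q\in\mathcal W$, and $p(\tau)\in C_*$ for all $\tau\in\mathbb R$. All integrals below are finite.

For $\tau>0$ define $u=(x-c(x)-y)/\lambda-G(x)$ and $r=\Delta/\lambda$. Then

$$\dot x+G(x)=r-u,\qquad\|r\|\le\theta\mu\|x\|. \tag{2.8}$$

We put

$$N^2=\|x\|_2^2+\|\dot x\|_2^2,\qquad X=\sup_\tau\|x(\tau)\|,\qquad J=\mu\|x\|_2^2+\|\dot x^{\mathrm h}\|_2^2 .$$

We have $X\le N$ and $\mu N^2\le KJ$. By (2.8), the norm of $u$ in $L^2(0,\infty)$ is at most $KN$.

*Step 2. The projection inequality.* The definition of $y$ gives

$$\langle u,v\rangle\le\phi(v)+\chi,\quad\forall\,v\in C_*,\qquad\text{where }\chi=\langle u,y\rangle-\phi(y). \tag{2.9}$$

Taking $v=0$, we get $\chi\ge0$. Taking $v=p$ and using $y-p=\lambda\dot p$, we get

$$B:=\phi(p)+\chi-\langle u,p\rangle=\lambda\langle u-F(0),\dot p\rangle\ge0 .$$

Since $\lambda\le1$, it follows that $\langle u,\dot p\rangle\ge\frac d{d\tau}\phi(p)+B$. Now take $v=p(\tau-h)$ in (2.9) and integrate with respect to $dk(h)$. This gives $\langle u,k*p\rangle\le\sigma\chi+k*\phi(p)$. Moreover,

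$$\int_0^\infty k*\phi(p)\,d\tau\le\sigma\int_{\mathbb R}\phi(p)\,d\tau=\sigma\phi(p_0)+\sigma\int_0^\infty\phi(p)\,d\tau .$$

Combining these relations with $\langle u,p\rangle=\phi(p)+\chi-B$, we obtain

$$\begin{aligned}\int_0^\infty\langle u,Mp\rangle\,d\tau&\ge\int_0^\infty\big[(1-s)B+(s-\sigma)(\phi(p)+\chi)\big]d\tau-(1+\sigma)\phi(p_0)\\&\ge\eta I-2\phi(p_0),\end{aligned} \tag{2.10}$$

where $I=\int_0^\infty(B+\phi(p))\,d\tau$.

*Step 3. Estimates for $q$.* On $[0,T]$ we have $q'=\Delta-w$ and $w'+w=\Delta-(c(x))'$. Since $d\tau=\lambda\,dt$,

$$\int_0^T\|\Delta\|^2dt\le\frac{\alpha^2}{\lambda_0}N^2,\qquad\int_0^T\|(c(x))'\|^2dt\le l^2N^2 .$$

Put $Z=\|w(0)\|^2+(\alpha^2/\lambda_0+l^2)N^2$. Integrating the inequality $(\|w\|^2)'+\|w\|^2\le\|\Delta-(c(x))'\|^2$, we get

$$\|w(T)\|^2+\int_0^T\|w\|^2dt\le2Z. \tag{2.11}$$

Since $q=w+c(x)$ on $[0,T]$, both $\|q\|^2$ at $t=0$ and $\|q\|^2$ at $t=T$ are at most $KZ$. For $t>T$ we have $q(t)=e^{T-t}q(T)$ and $\lambda\ge e^{T-t}$. Therefore $\int_T^\infty\lambda^{-1}\|q'\|^2dt\le\|q(T)\|^2$. Altogether,

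$$\|q(0)\|^2+\|q\|_2^2\le KZ,\qquad\|\dot q\|_2^2\le KZ/\lambda_0. \tag{2.12}$$

Put $Y=(\mu^{-1}+\lambda_0^{-1})Z$. Conditions (2.5) give $(\mu^{-1}+\lambda_0^{-1})(\alpha^2/\lambda_0+l^2)\le K\theta^2\mu$. Hence

$$Y\le E(0)+K\theta^2J,\qquad N\sqrt Z\le K\sqrt{JY}. \tag{2.13}$$

*Step 4. Proof of (2.7).* By (2.8), the left side of (2.3) equals

$$\int_{-\infty}^0\langle\dot x+G(x),Mx\rangle\,d\tau+\int_0^\infty\langle r,Mx\rangle\,d\tau-\int_0^\infty\langle u,Mp\rangle\,d\tau-\int_0^\infty\langle u,Mq\rangle\,d\tau .$$

For $\tau<0$ we have $\|\dot x+G(x)\|\le Ke^\tau\|x_0\|$ and $\|Mx\|\le3X$. So the first integral is at most $K\|x_0\|X$. The second is at most $3\theta\mu N^2\le K\theta J$. The third is estimated in (2.10).

In the fourth integral, the part $sq-k*q$ contributes at most $KN\sqrt Z$ in absolute value. For the part $\dot q$ we write

$$u=r-\dot x^{\mathrm h}-u_0,\qquad u_0=\dot x-\dot x^{\mathrm h}+G(x).$$

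The function $\dot x-\dot x^{\mathrm h}$ has frequencies in $[-1,1]$, and $G$ is Lipschitz. Hence $u_0\in\mathcal W$ with norm at most $KN$. We integrate the term containing $u_0$ by parts and use (2.12) and (2.13):

$$\Big|\int_0^\infty\langle u,\dot q\rangle\,d\tau\Big|\le\big(\theta\mu N+\|\dot x^{\mathrm h}\|_2\big)\|\dot q\|_2+KN\big(\|q(0)\|+\|q\|_2\big)\le K\sqrt{JY}.$$

Thus (2.3) yields

$$\eta(J+I)\le2\phi(p_0)+K\big(\|x_0\|X+\theta J+\sqrt{JY}\big). \tag{2.14}$$

Next, (2.8) gives $\langle r-G(x),x\rangle\le0$, and Step 2 gives $-\langle u,p\rangle\le B$. So $\frac12\frac d{d\tau}\|x\|^2\le B+\|u\|\,\|q\|$ for $\tau>0$, and

$$X^2\le\|x_0\|^2+2I+K\sqrt{JY}. \tag{2.15}$$

By (2.13)–(2.15), the finite number $\Sigma=J+I+X^2$ satisfies

$$\Sigma\le K\big(E(0)+\sqrt{\Sigma E(0)}+\theta\Sigma\big).$$

We fix $\theta$ so that $K\theta\le1/2$ in this inequality. Then $\Sigma\le KE(0)$. Together with (2.11) and (2.13), this gives

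$$X^2+\mu\int_0^{\tau(T)}E\,d\tau\le X^2+J+\mu I+2\mu Y\le KE(0).$$

The trajectory was not changed on $[0,T]$, and $K$ does not depend on $T$. Letting $T\to\infty$, we get (2.7).

*Step 5. The rate.* We return to the original trajectory, regarded as a function of $\tau$. Estimate (2.7) applies from every initial moment, with the current value of $p$ in place of $p_0$. Let $K_1$ be its constant and put $\Phi(\tau)=\int_\tau^\infty E$. Then $\mu\Phi\le-K_1\dot\Phi$, so

$$\mu\Phi(\tau)\le K_1E(0)e^{-\mu\tau/K_1}.$$

Also $\|x(\tau)\|^2\le K_1E(\tau_1)$ whenever $0\le\tau_1\le\tau$. For $\tau\ge1/\mu$ we average over $\tau_1\in[\tau-1/\mu,\tau]$ and get $\|x(\tau)\|^2\le K_1\mu\Phi(\tau-1/\mu)$. This proves (2.6) with $\gamma=1/K_1$. For $\tau<1/\mu$, (2.6) follows directly from (2.7). $\square$

It remains to construct a multiplier. A linear operator of norm $L$ commutes with convolutions, so it cannot enlarge the high-frequency part of a curve by more than the factor $L$. A nonlinear operator can create high frequencies. The next proof shows that, for a monotone operator, this effect is controlled by the nonnegative quantities $\langle G(x)-G(y),x-y\rangle$ along the curve.

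**Lemma 2.** *Every operator $G$ that satisfies (1.1) with $L=1/16$ and $G(0)=0$ has property $(M_{1/40})$.*

*Proof.* Fix $x\in\mathcal W$. For an even nonnegative measure $\varkappa$ of mass $\|\varkappa\|$, put

$$D(\varkappa)=(\dot x+G(x),\|\varkappa\|x-\varkappa*x).$$

The term with $\dot x$ vanishes because $\varkappa$ is even. Symmetrizing the other term, we get

$$D(\varkappa)=\frac12\iint\langle G(x(\tau))-G(x(\tau-h)),x(\tau)-x(\tau-h)\rangle\,d\varkappa(h)\,d\tau\ge0. \tag{2.16}$$

Let

$$\psi(\tau)=\frac{\sin4L\tau\,\sin2L\tau}{2\pi L\tau^2}.$$

Its transform $\hat\psi$ equals $1$ for $|\omega|\le2L$, vanishes for $|\omega|\ge6L$, and is linear in between. The Cauchy–Schwarz inequality and $\int\tau^{-2}\sin^2a\tau\,d\tau=\pi a$ give $\|\psi\|_1\le\sqrt2$. Define

$$z=x-\psi*x,\qquad g=G(x)-\psi*G(x),\qquad\nu=(2\psi-\psi*\psi)' .$$

The function $\nu$ is odd, and $\dot x-\nu*x=\dot z-\psi*\dot z$. Since $\psi$ is even,

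$$(\dot x+G(x),\dot x-\nu*x)=\|\dot z\|_2^2+(g,\dot z). \tag{2.17}$$

The form of $\hat\psi$ and the inequality $6L<1$ also give

$$2L\|z\|_2\le\|\dot z\|_2,\qquad\|\dot x^{\mathrm h}\|_2\le\|\dot z\|_2. \tag{2.18}$$

Now we estimate $(g,\dot z)$. Let $P$ be an even probability measure, and put

$$\Gamma_P=P*\langle G(x),x\rangle-\langle P*G(x),P*x\rangle .$$

Then $\int\Gamma_P\,d\tau=D(P*P)$. For any $v\in H$ we integrate the inequality $\langle G(x(\tau-h))-G(v),x(\tau-h)-v\rangle\ge0$ with respect to $dP(h)$. At each $\tau$ this gives

$$\Gamma_P+\langle P*G(x)-G(v),P*x-v\rangle\ge0. \tag{2.19}$$

Write $\psi=\psi_+-\psi_-$ with $\psi_\pm=\max\{\pm\psi,0\}$. Since $\int\psi=1$,

$$m:=\|\psi_+\|_1=1+\|\psi_-\|_1\le\tfrac12(1+\sqrt2).$$

Take the even probability measures $P=(\delta_0+\psi_-)/m$ and $R=\psi_+/m$. Then $z=m(P-R)*x$ and $g=m(P-R)*G(x)$.

Let $\varepsilon=1/(5mL)$. We apply (2.19) to $P$ with $v_1=P*x-\varepsilon\dot z$, and to $R$ with $v_2=R*x+\varepsilon\dot z$. The sum of the two inequalities, multiplied by $m/\varepsilon$, is

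$$5m^2L(\Gamma_P+\Gamma_R)+\langle g,\dot z\rangle\ge m\langle G(v_1)-G(v_2),\dot z\rangle\ge-L\|z\|\,\|\dot z\|-\tfrac25\|\dot z\|^2. \tag{2.20}$$

The measure $P*P$ has an atom of mass $m^{-2}$ at $0$, and this atom does not contribute to $D$. Hence

$$\varkappa=5m^2L(P*P+R*R)-5L\delta_0$$

is even and nonnegative, and $\|\varkappa\|=(10m^2-5)L<9.6L$. Integrating (2.20) and using (2.17) and (2.18), we get

$$(\dot x+G(x),\dot x-\nu*x)+D(\varkappa)\ge\big(1-\tfrac12-\tfrac25\big)\|\dot z\|_2^2\ge\tfrac1{10}\|\dot x^{\mathrm h}\|_2^2. \tag{2.21}$$

To bound $\|\nu\|_1$ we use Carlson's inequality $\|\nu\|_1^2\le\|\hat\nu\|_2\|\hat\nu'\|_2$. It follows from the Cauchy–Schwarz inequality with the weight $a^2+\tau^2$, optimized over $a$, and from Plancherel's theorem. Here $\hat\nu=i\zeta$, where $\zeta$ is odd and

$$\zeta(\omega)=\omega\ \text{ on }[0,2L],\qquad\zeta((2+4\xi)L)=L(2+4\xi)(1-\xi^2)\ \text{ for }0\le\xi\le1,$$

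with $\zeta=0$ beyond $6L$. Direct integration gives

$$\int_0^\infty\zeta^2d\omega=\frac{936}{35}L^3<27L^3,\qquad\int_0^\infty(\zeta')^2d\omega=\frac{128}{15}L<9L .$$

So $\|\nu\|_1^4<972L^4$, and $\|\nu\|_1<5.6L$.

Finally, take $k=\nu+|\nu|+\varkappa$ and $s=39/40$. The measure $k$ is nonnegative and does not depend on $x$. Since $\nu$ is odd, its mass is

$$\sigma=\|\nu\|_1+\|\varkappa\|<15.2L=38/40 .$$

We have

$$(\dot x+G(x),Mx)=(\dot x+G(x),\dot x-\nu*x)+D(\varkappa)+D(|\nu|)+(s-\sigma)(G(x),x).$$

Now (2.16), (2.21) and strong monotonicity give (2.3) with $\eta=1/40$. $\square$

*Proof of Theorem 3.* We replace $F$ by $F/(16L)$ and $\lambda$ by $16L\lambda$. This changes neither the trajectories nor the product $\mu\lambda$. So we may assume that $L=1/16$ and $\lambda\le1$.

Take $\theta$ from Lemma 1 with $\eta=1/40$. Then $\alpha<\mu/L$, and $x_*$ exists by Theorem 1. We translate it to $0$ and put $C_*=C(x_*)$. By (1.2), the method has the form (2.4) with $c=0$ and

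$$\Delta=\pi_{C(x)}[x-\lambda F(x)]-\pi_{C_*}[x-\lambda F(x)].$$

Lemmas 1 and 2 with $p_0=0$ give (2.1).

If $C$ is fixed and $x_0\in C$, we take $p_0=x_0$. Then (2.6) becomes (2.2), which does not contain $\lambda_0$. If $\lambda$ is not bounded away from $0$, we apply this estimate to $\max\{\lambda,\lambda_0\}$ and let $\lambda_0\to0$. The trajectories converge on bounded intervals by Gronwall's inequality. $\square$

## 3. METHOD FOR SET $C(x)=c(x)+\bar C$

Suppose that $\bar C$ is a nonempty closed convex set and $c$ is $l$-Lipschitz. Since $I-\pi_{\bar C}$ is nonexpansive, (1.2) holds with $\alpha=l$. The conditions proposed for this case in [8, Section 4] are

$$\lambda(t)<\frac2{L+\mu},\qquad2(\mu-lL)\lambda(t)-\mu^2\lambda^2(t)-l^2\ge A_0>0. \tag{3.1}$$

They imply three restrictions: $l<\mu/L$, $\lambda(t)>l^2/(2\mu)$ and $\lambda(t)<2/(L+\mu)$. We show that restrictions of the same three orders are sufficient, without using (1.5).

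Normalize $F$ and $\lambda$ as in the proof of Theorem 3, and let $l<\mu/L$. Translate $x_*$ to $0$. Replacing $c$ by $c-c(0)$, we have $C(x)=c(x)+C_*$ with $c(0)=0$. Therefore

$$\pi_{C(x)}(z)=c(x)+\pi_{C_*}[z-c(x)].$$

So the method has the form (2.4) with $\Delta=0$, and only the last two conditions of (2.5) are needed. We apply Lemmas 1 and 2 with $p_0=0$, return to the original scale, and divide $\theta$ by $16$. This gives the following result.

**Theorem 4.** *There are absolute constants $\theta,\gamma,K>0$ with the following property. Let $F$ satisfy (1.1), and let $C(x)=c(x)+\bar C$, where $c$ is $l$-Lipschitz. If $\lambda(t)$ is measurable and*

$$0<\lambda_0\le\lambda(t)\le\frac1{16L},\qquad l\le\theta\,\frac\mu L,\qquad l^2\le\theta^2\mu\lambda_0,$$

*then problem (1.3) has a unique solution, and every trajectory of (1.4) satisfies (2.1).*

## 4. METHOD FOR OPERATOR $F=\nabla f+S$

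In this section $F=\nabla f+S$, where $S$ is a bounded linear operator with $S^*=-S$. Every affine operator $F(x)=Ax+F(0)$ has this form, with $S=(A-A^*)/2$ and $\|S\|\le L$. So does the operator of a smooth saddle point problem with bilinear coupling. For this class the admissible stepsize depends only on $\|S\|$.

**Theorem 5.** *Let $F=\nabla f+S$ satisfy (1.1), and let $\Lambda>0$ satisfy $\Lambda\|S\|\le1$. Then Theorems 3 and 4 remain true with $\Lambda$ in place of $1/(16L)$, and with constants $\theta,\gamma,K$ that depend only on $\Lambda\mu$ and $\Lambda L$.*

*Proof.* After scaling we have $\Lambda=1$ and $\|S\|\le1$. We take $\theta$ small enough for Theorem 1 to apply, and translate $x_*$ to $0$. It is enough to show that $G=F-F(0)$ has property $(M_\eta)$ with $\eta$ depending only on $\mu$. The proofs of Theorems 3 and 4 then apply, after a further decrease of $\theta$ depending on $L$.

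Write $G(x)=\nabla f_0(x)+\mu x+Sx$, where $f_0(0)=0$ and $\nabla f_0(0)=0$. The function $f_0$ is convex by (1.1), and its gradient is Lipschitz. For $x\in\mathcal W$ we have

$$(\nabla f_0(x),\dot x)=0,\qquad(\nabla f_0(x),x)\ge0 .$$

By convexity,

$$(\nabla f_0(x),x-x(\cdot-h))\ge\int\big[f_0(x(\tau))-f_0(x(\tau-h))\big]d\tau=0 .$$

Hence $(\nabla f_0(x),Mx)\ge0$ for every nonnegative measure $k$ of mass $\sigma\le s$.

Put $\varepsilon=\min\{1/4,\sqrt\mu/2\}$, $\sigma=1-2\varepsilon$ and $s=1-\varepsilon$. We take twice the positive part of the measure in the Riesz–Boas formula:

$$k=\frac{8\sigma}{\pi^2}\sum_{j\in\mathbb Z}\frac{\delta_{h_j}}{(4j+1)^2},\qquad h_j=-\frac{(4j+1)\pi}{2\sigma}.$$

Its mass is $\sigma$. The Fourier series of the triangular wave gives

$$\hat k(\omega)=\sigma-\omega+i\min\{\omega,2\sigma-\omega\},\qquad0\le\omega\le2\sigma .$$

Let $M_1+iM_2=i\omega+s-\hat k(\omega)$ be the symbol of $M$. The function $M_1$ is even and $M_2$ is odd. Since $2\sigma\ge1$ and $|\hat k|\le\sigma$, we have

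$$\begin{aligned}&M_1=\varepsilon+\omega,&&M_2=2\max\{\omega-\sigma,0\}&&\text{for }0\le\omega\le1,\\&M_1\ge\varepsilon,&&M_2\ge\omega-1&&\text{for }\omega>1.\end{aligned}$$

In the complexification of $H$, the number $\langle S\hat x,\hat x\rangle$ is purely imaginary, with modulus at most $\|\hat x\|^2$. Plancherel's theorem therefore gives

$$(\dot x+\mu x+Sx,Mx)\ge\frac1{2\pi}\int\big[\mu M_1+(|\omega|-1)|M_2|\big]\|\hat x\|^2d\omega .$$

For $\sigma\le\omega\le1$ we have

$$2(1-\omega)(\omega-\sigma)\le2\varepsilon^2\le\mu/2\le\mu\omega .$$

So the expression in square brackets is at least $\mu\varepsilon$ for $|\omega|\le1$. For $|\omega|>1$ it is at least $\mu\varepsilon+(|\omega|-1)^2$. The last quantity is at least $\eta(\mu+\omega^2)$ for some $\eta\in(0,\varepsilon]$ that depends only on $\mu$. This proves (2.3). $\square$

Now we show that the condition $\Lambda\|S\|\le1$ cannot be relaxed. Take $H=\mathbb R^2$ and

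$$C(x)\equiv\{(\xi_1,\xi_2):\xi_2\le1\},\qquad F(\xi_1,\xi_2)=(\mu\xi_1+\xi_2,\ \mu\xi_2-\xi_1). \tag{4.1}$$

Here $\alpha=l=0$, $\|S\|=1$, $L=\sqrt{1+\mu^2}$ and $x_*=0$.

**Theorem 6.** *Let $0<a<b$ and $b^2-a^2>1$. For every sufficiently small $\mu>0$ there is a periodic, piecewise constant stepsize with values $a$ and $b$ for which the method (1.4), applied to (4.1), has a nonconstant periodic trajectory.*

*Proof.* Choose $\rho$ and $\rho_1$ with

$$1/b<\rho<\rho_1<1/\sqrt{1+a^2}.$$

For $\mu\le2/a$ we have $\|x-aF(x)\|\le\sqrt{1+a^2}\,\|x\|$. So, for the stepsize $a$, the projection is inactive in the disc $\|x\|\le\rho_1$, and $x'=-aF(x)$ there. Such a trajectory turns counterclockwise. When it turns through an angle $\vartheta$, its norm is multiplied by $e^{-\mu\vartheta}$.

Since $b\rho>1$, there is a point $x_0$ of norm $\rho$, close to $(\rho,0)$, at which

$$\xi_1>0,\qquad\xi_2<0,\qquad\xi_2+b\xi_1>1 .$$

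Let $x_b(t)$ be the trajectory from $x_0$ with the constant stepsize $b$. For $\mu=0$ the equation near $x_0$ is $x'=(-b\xi_2,\,1-\xi_2)$. Hence

$$\frac12\frac d{dt}\|x_b\|^2=-\xi_2(\xi_2+b\xi_1-1)>0$$

near $t=0$. Fix $t_1>0$ so small that $\|x_b(t_1)\|>\rho$ and, on $[0,t_1]$, the trajectory stays in the open set

$$\{\xi_1>0,\ \xi_2<0,\ \|x\|<\rho_1\}.$$

By continuous dependence on $\mu$, for all small $\mu>0$ the trajectory still stays in this set, and $\|x_b(t_1)\|>\rho e^{3\pi\mu}$. Fix such a $\mu$, and let $\vartheta(t)\in(-\pi/2,0)$ be the polar angle of $x_b(t)$.

For $h\in[0,t_1]$, use the stepsize $b$ during the time $h$. Then use the stepsize $a$ until the polar angle reaches $\vartheta(0)+2\pi$. At that moment the point lies on the ray through $x_0$, and its norm is

$$\Psi(h)=\|x_b(h)\|\exp\{-\mu(2\pi+\vartheta(0)-\vartheta(h))\}.$$

The function $\Psi$ is continuous, and $\Psi(0)<\rho<\Psi(t_1)$. So $\Psi(h)=\rho$ for some $h$, and for this $h$ the trajectory returns to $x_0$. Repeating the same stepsizes, we obtain a periodic trajectory. $\square$

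For $a=1$, $b=3/2$ and small $\mu$, conditions (3.1) hold with $l=0$. Hence these conditions do not imply convergence. For large $a$, the theorem shows that an arbitrarily small oscillation of the stepsize can destroy convergence when $\mu$ is small enough.

Taking $b$ close to $1$ and $a$ close to $0$, we see that the bound in Theorem 5 is exact. In particular, let $\Lambda_*$ be the supremum of the numbers $\Lambda$ for which (1.4) converges on every fixed set, for all $0<\mu\le L$ and all measurable stepsizes with $0<\inf\lambda\le\sup\lambda\le\Lambda/L$. Then $\Lambda_*=1$ in the class of affine operators, and $1/16\le\Lambda_*\le1$ in the class of all operators satisfying (1.1). We have not determined the exact value in the latter class.
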